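# Where and how fast projection-posterior credible intervals for a monotone density lose coverage

Claude

*Autonomous unpublished manuscript*

Credible intervals obtained by isotonizing a Dirichlet histogram posterior are known to have a parameter-free limiting coverage at a fixed interior point where the density has a negative derivative. We determine how far from this setting they keep any coverage. Let $L$ be the absolute log-ratio of the numbers of bins, to the left and to the right of the point, over which bias stays below noise. We allow any decreasing density on the unit interval and any point, provided that the bins resolve this window and hold enough data, the probability of the window is bounded away from one, and the prior is negligible. If $L\to\infty$, the coverage at any fixed credibility is
$$\exp\Big[-L\Big\{\tfrac14\log L+\omega\big(\tfrac1{16}\log L\big)^{1/3}-\tfrac18\log\log L+O(1)\Big\}\Big],$$
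where $-\omega$ is the largest zero of the Airy function. For windows of vanishing probability, coverage tends to zero in no other case. In particular, coverage can decay faster than every power of $n$, both at the boundary and at fixed interior points. We also find the threshold at which recalibration starts to work, and show that intervals computed from a fixed number of posterior draws lose coverage at rates given by the exponents of Brownian pursuit.

*Keywords:* Monotone density; projection-posterior; credible interval; coverage; boundary; Brownian pursuit

## 1. Introduction

We consider inference on the value $g_0(x_0)$ of a decreasing density from $n$ independent observations. A projection-posterior is formed by drawing from an unrestricted posterior and projecting each draw on the monotone functions (Lin and Dunson [18]). Chakraborty and Ghosal [7] applied this idea to a Dirichlet prior on histograms with $J$ bins. For a fixed interior $x_0$ with $g_0'(x_0)<0$ and $n^{1/3}\ll J\ll n^{2/3}$, they showed that the limiting coverage of an equal-tailed credible interval depends only on its credibility, so that it can be recalibrated. The regression counterpart is in Chakraborty and Ghosal [6], multivariate versions are due to Wang and Ghosal [22, 23], and Groeneboom and Jongbloed [9] compared the method with the bootstrap. A simulation in [7] shows undercoverage near the origin, and that paper raises the question of coverage for $x_0$ near zero and unbounded $g_0$.

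Point estimation near the boundary is well understood. The Grenander estimator is inconsistent at zero (Woodroofe and Sun [24]). Its limit distributions near and at zero were found by Kulikov and Lopuhaä [15] and Balabdaoui et al. [1]. Posterior consistency at zero under mixture priors was studied by Salomond [20] and Jongbloed et al. [10]. Cator [5] described the pointwise rate of the isotonic estimator through bandwidths that balance bias and noise on each side of the point. We know of no earlier result that identifies where projection-posterior coverage vanishes, or how fast.

In this paper, we show that both questions are answered by one number, the absolute log-ratio $L$ of the two one-sided bandwidths. When $L\to\infty$, we obtain upper and lower bounds on the coverage whose exponents agree to three terms. The failure is severe. Near the origin, the posterior $2.5\%$ quantile falls below the truth far less often than the sieve maximum likelihood estimator itself does. Unboundedness of the density is not the cause: we give an unbounded density that retains coverage at points where every smooth bounded density with a negative slope at zero loses it.

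The reason is as follows. On a logarithmic scale, the two bandwidths are separated by an interval of length $L$. Over this interval, the sampling noise and the posterior noise become independent Ornstein–Uhlenbeck processes. A posterior draw falls on the rare side of the truth essentially when one process stays below the other throughout. The posterior probability of this event is a persistence probability for a frozen random wall, as studied by Mallein and Miłoś [19]. Its $k$th moment is the survival probability of a prey chased by $k$ pursuers (Bramson and Griffeath [4], Kesten [11], Li and Shao [16]). Coverage is governed by the moment of order $k\asymp L$.

Li and Shao [17] proved that the pursuit exponent is asymptotic to $\frac14\log k$. An Airy correction appears in the cone approximation of Ben-Naim and Krapivsky [2] and in a heuristic calculation of Biroli [3]. We need bounds that hold when the number of pursuers grows with the time horizon, and we prove these as an auxiliary lemma.

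Section 2 describes the prior and defines $L$. The main results are in Section 3, examples in Section 4 and proofs in Section 5. Section 6 treats intervals computed from finitely many posterior draws. The auxiliary lemmas are proved in the appendix.

## 2. Setup, prior and imbalance

Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from a nonincreasing, possibly unbounded, density $g_0$ on $(0,1]$ with distribution function $G_0$. As in [7], the prior is
$$g=J\sum_{j=1}^J\theta_j\mathbb 1_{((j-1)/J,\,j/J]},\qquad(\theta_1,\dots,\theta_J)\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_J),$$
where $0<\alpha_j\le\bar\alpha$ for a constant $\bar\alpha$. The posterior $\Pi(\cdot\mid\mathbf X)$ adds the bin counts to the $\alpha_j$. Let $G$ be the distribution function of a posterior draw. Its least squares monotone projection $g^*$ is the left derivative of the least concave majorant of $G$.

Take $x_0\in[0,1]$ with $v=g_0(x_0)\in(0,\infty)$, values at zero being right limits. Let $m=\max(1,\lceil Jx_0\rceil)$ be the index of its bin. The min-max formula gives
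$$g^*(x_0)=\min_{0\le i<m}\ \max_{m\le j\le J}\frac{G(j/J)-G(i/J)}{(j-i)/J}.\tag{2.1}$$
The credible interval $I_{n,\gamma}$ is the closed interval between the posterior $\gamma/2$ and $1-\gamma/2$ quantiles of $g^*(x_0)$. Unless declared fixed, $g_0,x_0,J$, the $\alpha_j$ and $\gamma$ may all depend on $n$.

The accumulated bias
$$D(x)=\int_{x_0}^x\{v-g_0(y)\}\,dy$$
is convex and nonnegative, and it vanishes at $x_0$. Call a knot $j\in\{0,\dots,J\}$ *near* if
$$D(j/J)\le\sqrt{v\,|j/J-x_0|/n}.$$
Our first condition says that the bins resolve the region where bias is below noise.

**(C1)** The knots $m-1$ and $m$ are near.

By convexity, the near knots then form a window $\{a,\dots,b\}$. Define
$$k_-=m-a,\qquad k_+=b-m+1,\qquad L=|\log(k_+/k_-)|,\qquad\rho=v(b-a)/J .$$
Thus $k_-$ and $k_+$ count the bins of the window on either side, each including the bin of $x_0$. We call $L$ the *imbalance*. The number $\rho$ approximates the probability of the window. We further assume the following.

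**(C2)** For a constant $c_0>0$, we have $J\le n^{1-c_0}\min(1,v)$ and $\rho\le1-c_0$.

**(C3)** $J\sqrt{\rho/n}=o(\min(1,v))$.

Condition (C3) makes the prior negligible on the window. In the setting of the coverage theorem of [7], all three conditions hold, with $\rho\asymp n^{-1/3}$ and $L\to0$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $c,C$ for positive constants that may change between occurrences. An *OU process* is a continuous centered Gaussian process with covariance $e^{-|s-t|/2}$. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and for $x>1$ put
$$\Psi(x)=\tfrac14\log x+\omega\big(\tfrac1{16}\log x\big)^{1/3}-\tfrac18\log\log x .$$
Note that $\Psi(y)=\Psi(x)+O(1)$ when $y\asymp x\to\infty$.

## 3. Main results

The first result identifies where coverage is lost.

**Theorem 3.1 (Criterion for vanishing coverage).** *Assume (C1)–(C3) and $\rho\to0$, and fix $\gamma\in(0,1)$. Then $P_0(g_0(x_0)\in I_{n,\gamma})\to0$ if and only if $L\to\infty$.*

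The next result gives the rate. It needs no smoothness, and up to the $O(1)$ term the density, the point and the bins enter only through $L$.

**Theorem 3.2 (Rate of decay of coverage).** *Assume (C1)–(C3). Let $\gamma\le\gamma_0$ for a constant $\gamma_0<1$, and suppose that $K=L/\log(2/\gamma)\to\infty$. Then*
$$P_0(g_0(x_0)\in I_{n,\gamma})=\exp\big[-L\{\Psi(K)+O(1)\}\big].$$
*In particular, if $\gamma$ is fixed and $L\to\infty$, the coverage is $\exp[-L\{\Psi(L)+O(1)\}]$.*

**Remark 3.1.** Suppose that $k_+/k_-\to\infty$, as happens near the origin. The upper bound in Theorem 3.2 is proved for the probability that the lower endpoint of $I_{n,\gamma}$ is at most $g_0(x_0)$. Under the same conditions, the sieve maximum likelihood estimator $\hat g_n$, which is the isotonized empirical histogram, satisfies
$$P_0(\hat g_n(x_0)\le g_0(x_0))=e^{-(1/2+o(1))L}.\tag{3.1}$$
The lower credible limit is therefore a much worse lower confidence bound than the point estimate.

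Passing from one fixed credibility to another, as in the recalibration of [7], affects only the $O(1)$ term in Theorem 3.2. To restore coverage, $\gamma$ must be exponentially small in $L$.

**Theorem 3.3 (Threshold for recalibration).** *There is a universal constant $\kappa\in[1/2,\infty)$ such that, under (C1)–(C3) and $L\to\infty$,*
$$P_0(g_0(x_0)\in I_{n,\gamma})\to\begin{cases}0,&\text{if }\limsup L^{-1}\log(1/\gamma)<\kappa,\\ 1,&\text{if }\liminf L^{-1}\log(1/\gamma)>\kappa.\end{cases}$$

The constant $\kappa$ is defined in (5.9). It is the quenched persistence exponent of Mallein and Miłoś [19], taken here with stationary initial laws.

## 4. Examples

In this section, $g_0$ and $\gamma$ are fixed.

**Example 4.1 (The boundary).** Let $g_0$ be continuously differentiable on some interval $[0,\epsilon]$, with $g_0'(0)<0$. Let $n^{1/3}\ll J\ll n^{2/3}$ and $x_0=o(n^{-1/3})$. Since $D(x)\asymp(x-x_0)^2$ locally,
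$$a=0,\qquad k_-\asymp\max(1,Jx_0),\qquad k_+\asymp Jn^{-1/3},\qquad\rho\asymp n^{-1/3},$$
and (C1)–(C3) hold. With $\varepsilon_n=n^{1/3}\max(x_0,1/J)$, we have $L=\log(1/\varepsilon_n)+O(1)$. Hence
$$P_0(g_0(x_0)\in I_{n,\gamma})=\varepsilon_n^{\,\Psi(\log(1/\varepsilon_n))+O(1)}.$$
If $J\asymp n^\zeta$ with $1/3<\zeta<2/3$ and $x_0\le1/J$, the coverage is $n^{-(\zeta-1/3)(1/4+o(1))\log\log n}$.

**Example 4.2 (A fixed interior point).** Let $J\asymp\sqrt n$. Suppose that, for some $p,q\ge1$,
$$g_0(x_0-t)-g_0(x_0)\asymp t^p,\qquad g_0(x_0)-g_0(x_0+t)\asymp t^q\qquad(t\downarrow0).$$
The two sides of the window have lengths of order $n^{-1/(2p+1)}$ and $n^{-1/(2q+1)}$, and (C1)–(C3) hold with $\rho\to0$. If $p=q$, the coverage stays bounded away from zero. If $p\ne q$, it equals
$$n^{-\theta\,\Psi(\log n)+O(1)},\qquad\theta=\Big|\frac1{2p+1}-\frac1{2q+1}\Big|.$$
Such a density can be strictly decreasing and have any prescribed finite number of derivatives. So the assumption $g_0'(x_0)<0$ in [7] cannot be replaced by strict monotonicity and any finite order of smoothness.

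**Example 4.3 (An unbounded density).** Let $g_0(x)=1/(2\sqrt x)$, $x_0=n^{-\xi}$ and $J\asymp n^\zeta$, where $\xi>0$ and $1/3+5\xi/6<\zeta<2/3$. Both sides of the window have length of order $x_0^{5/6}n^{-1/3}$, which is much larger than $1/J$ and much smaller than $x_0$. Conditions (C1)–(C3) hold, $\rho\asymp(x_0/n)^{1/3}$, and $L$ is bounded. By Theorem 3.1, applied along subsequences, the coverage stays bounded away from zero. For $1/3<\xi<2/5$, the same points and bins give superpolynomially small coverage for every density in Example 4.1.

## 5. Proofs

Throughout, (C1)–(C3) hold and $n$ is large. Put
$$u_j=G_0(j/J),\qquad d_j=\sqrt n\,D(j/J),\qquad S_j=\sqrt n\,\{G(j/J)-vj/J\}.$$
By (2.1),
$$g^*(x_0)-v\ \text{ has the sign of }\ \max_{j\ge m}S_j-\max_{i<m}S_i .\tag{5.1}$$
Let $Z_-=\Pi(g^*(x_0)<v\mid\mathbf X)$ and $Z_+=\Pi(g^*(x_0)\le v\mid\mathbf X)$. Then
$$\min(Z_-,1-Z_+)>\gamma/2\ \Longrightarrow\ v\in I_{n,\gamma}\ \Longrightarrow\ \min(Z_+,1-Z_-)\ge\gamma/2 .\tag{5.2}$$

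We need three lemmas, which are proved in the appendix. The first is a Gaussian approximation whose error probability is far smaller than the coverages being computed. Brownian bridges are extended to $\mathbb R$ with period one.

**Lemma 5.1.** *For a nonrandom knot $p$, put $r_j=u_j-u_p$, $t_j=v(j-p)/J$ and $\sigma_j=\max(|r_j|,|t_j|)$. The data, a posterior draw and Brownian bridges $B_1,B_2$ can be constructed with the following properties. Given $(\mathbf X,B_1)$, the draw follows the posterior and $B_2$ is a Brownian bridge. With $Y=B_1+B_2$, outside an event of probability $O(e^{-(\log n)^3})$, for all $j$,*
$$R_j:=S_j-S_p=Y(r_j)-d_j+d_p+e_j,\qquad|e_j|\le n^{-c_0/5}\sqrt{\sigma_j}+o(1)\,\sigma_j/\sqrt\rho,\tag{5.3}$$
*where the $o(1)$ term is nonrandom and does not depend on $j$.*

From now on we assume that $k_+\ge k_-$ and take $p=a$. This loses no generality. Apart from (5.1)–(5.3), we use only the convexity and nonnegativity of $D$, its vanishing at $x_0\in[(m-1)/J,m/J]$, the ordering of the $u_j$, and the identity $|r_j-t_j|=|d_j-d_p|/\sqrt n$. All of these survive the relabeling $j\mapsto J-j$, $x\mapsto1-x$, $u\mapsto1-u$. The relabeling reverses the sign in (5.1), and (5.2) is symmetric under that reversal.

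Let $\rho_0=t_m$. Then $e^L\le\rho/\rho_0\le2e^L$, $n\rho_0\ge n^{c_0}$ and $L\le\log n$. Since $a$ and $b$ are near and $D$ is convex,
$$d_a\le\sqrt{\rho_0},\qquad d_j\le t_j/\sqrt\rho,\qquad|r_j/t_j-1|\le n^{-c_0/2}\qquad(m\le j\le b).\tag{5.4}$$
The knots $a-1$ and $b+1$, when they exist, are not near. Convexity therefore gives $d_i\ge|t_i|/\sqrt{2\rho_0}$ for $i<a$. For $j>b$, it gives
$$d_j\ge\frac{v(j-m)}{J\sqrt{2\rho}}\ge\frac{t_j}{\sqrt{8\rho}},$$
because $j-m\ge k_+\ge m-a$. As $\sigma_j\le|t_j|+|d_j-d_a|/\sqrt n$, it follows that
$$d_i\ge\frac{\sigma_i}{2\sqrt{\rho_0}}\quad(i<a),\qquad d_j\ge\frac{\sigma_j}{3\sqrt\rho}\quad(j>b).\tag{5.5}$$

**Lemma 5.2.** *Let $L\to\infty$ and $\ell=10\log L$. There are OU processes $U$ and $V$, which are functions of $B_1$ and $B_2$ respectively, and a constant $A$ such that, with*
$$f(s)=A\big(e^{-s/2}+e^{-|s-L|/2}\big)+1/L,$$
*the following hold outside an event of probability $O(e^{-L^3/4})$.*

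(a) *If $V<U-f$ on $[0,L+\ell]$, then $g^*(x_0)<v$.*

(b) *If $g^*(x_0)\le v$, then $V<U+1/L$ on $[\ell,L-\ell]$.*

For a nonrandom continuous function $w$ and an interval $I$, let $Q_I(w)=P(V<w\text{ on }I)$. Write $Q_T$ for the random variable $Q_{[0,T]}(U)$. Condition on $(\mathbf X,B_1)$ in Lemma 5.2, and apply Markov's inequality to the conditional probability of the exceptional event. This shows that, outside an event of probability $e^{-L^2}$,
$$Q_{[0,L+\ell]}(U-f)-e^{-L^2}\le Z_-\le Z_+\le Q_{[\ell,L-\ell]}(U+1/L)+e^{-L^2}.\tag{5.6}$$

**Lemma 5.3.** *There are constants $C_1$ and $k_0$ such that the following hold for integers $k\ge k_0$, with $h=\Phi^{-1}(k/(k+1))$.*

(a) *For all $T>0$, $\ EQ_T^k\le e^{-T\{\Psi(k)-C_1\}}$.*

(b) *If $k$ is even and $T\ge h^2$, then $P(Q_T\ge e^{-C_1T/k},\ h\le U_0\le h+1)\ge e^{-T\{\Psi(k)+C_1\}}$.*

We also use two standard Gaussian facts. First, $V$ has nonnegative covariances, so Slepian's inequality [21] gives
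$$Q_{I\cup I'}(w)\ge Q_I(w)\,Q_{I'}(w).\tag{5.7}$$
Second, let $\varphi$ have Cameron–Martin norm $\|\varphi\|$ for a centered Gaussian process $W$. The Cameron–Martin formula and the Neyman–Pearson lemma give, for every measurable $\xi$ with values in $[0,1]$,
$$\big|\Phi^{-1}(E\xi(W+\varphi))-\Phi^{-1}(E\xi(W))\big|\le\|\varphi\|.\tag{5.8}$$
Shifts of bounded norm therefore preserve convergence of probabilities to zero or one, and they change an expectation $e^{-x}$ into $e^{-x+O(1+\sqrt x)}$. For an OU process on $[0,T]$, the norm is given by $\|\varphi\|^2=\varphi(0)^2+\int_0^T(\varphi'+\varphi/2)^2$. Both shifts in (5.6) thus have bounded norm.

**Proof of Theorem 3.2.** The assumptions imply that $L\to\infty$, $\gamma\ge e^{-L}$ and $\Psi(K)=O(\log L)$.

*Upper bound.* Take $k=\lceil K\rceil$, so that $k\log(4/\gamma)\le4L$. By Markov's inequality and Lemma 5.3(a),
$$P(Q_{L-2\ell}\ge\gamma/4)\le(4/\gamma)^ke^{-(L-2\ell)\{\Psi(k)-C_1\}}\le e^{-L\{\Psi(K)-C\}}.$$
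By stationarity, (5.6) and (5.8), the same bound holds for $P_0(Z_+\ge\gamma/2)$ with a larger $C$. Now apply (5.2).

*Lower bound.* Both posterior tails must be large. We arrange this with a wall that is high everywhere except for one narrow dip to about zero.

Fix $\pi_0\in(\gamma_0/2,1/2)$, and then $\eta>0$ with $\Phi(-2\eta)>\pi_0$. As $M\to\infty$, the probability that $V_s<M|s|-\eta$ for all $|s|\le1$ tends to $\Phi(-\eta)$. Fix $M$ for which it exceeds $\pi_0$.

Put $\bar s=(L+\ell)/2$, $T=\bar s-1$, $k=2\lceil A_1K\rceil$ and $q=e^{-C_1T/k}$, where $A_1$ is a constant. Then $q^2\ge(\gamma/2)^{C_1/A_1}$. Since $\pi_0>\gamma_0/2$, we can choose $A_1$ and a constant $\epsilon>0$ so that $\pi_0q^2\ge(1+\epsilon)\gamma/2$ for all $\gamma\le\gamma_0$.

Let $\mathcal W$ be the set of continuous functions $w$ on $[0,L+\ell]$ such that
$$0\le w(\bar s)\le\eta,\qquad w(\bar s+s)\ge M|s|-\eta\quad(|s|\le1),$$
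$$Q_{[0,\bar s-1]}(w)\ge q,\qquad Q_{[\bar s+1,L+\ell]}(w)\ge q .$$
Suppose that $U-f\in\mathcal W$ and that (5.6) holds. By (5.7),
$$Z_-\ge\pi_0q^2-e^{-L^2}>\gamma/2 .$$
Looking only at time $\bar s$, we also get
$$Z_+\le\Phi(\eta+f(\bar s)+1/L)+e^{-L^2}<\Phi(2\eta)<1-\gamma/2 .$$
By (5.2), the coverage is at least $P(U-f\in\mathcal W)-e^{-L^2}$. In view of (5.8), it remains to bound $P(U\in\mathcal W)$ from below.

Given $U_{\bar s}=y\in[0,\eta]$, the two halves of $U$, read outward from $\bar s$, are independent and identically distributed. Consider the right half, with $h$ as in Lemma 5.3. The conditional density of $U_{\bar s+1}$ is at least $e^{-Ch^2}\phi$ on $[h,h+1]$. Given also $U_{\bar s+1}=x\in[h,h+1]$, the path $(U_{\bar s+s})_{0\le s\le1}$ is the sum of a centered Gaussian bridge, whose law is free of $x$ and $y$, and the mean
$$\frac{y\sinh((1-s)/2)+x\sinh(s/2)}{\sinh(1/2)}.$$
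This mean is at least $Ms$, because $h\to\infty$. The centered bridge stays above $-\eta$ with a fixed positive probability. Since $h^2=O(\log L)$, the Markov property and Lemma 5.3(b) give
$$P(U\in\mathcal W)\ge c\Big[e^{-Ch^2}e^{-T\{\Psi(k)+C_1\}}\Big]^2\ge e^{-L\{\Psi(K)+C\}}.\qquad\square$$

**Proof of Theorem 3.1.** If $L\to\infty$, the coverage vanishes by Theorem 3.2. Otherwise, pass to a subsequence on which $L\le L_0$. We show that the coverage stays away from zero along it. The idea is to give the sampling noise sharp peaks at the knots $a$ and $b$.

Put $\tau_j=r_j/\rho$ and $\delta_j=d_j/\sqrt\rho$, and let $Y_i(\tau)=B_i(\rho\tau)/\sqrt\rho$ for $i=1,2$. By (5.4), (5.5) and $k_-\le k_+$, we have $\tau_a=0$, $\tau_b\to1$, $\delta_a,\delta_b\le1$, and
$$\tau_i\le2/3\quad(i<m),\qquad\tau_j\ge e^{-L_0}/3\quad(j\ge m),\qquad|\tau_j|\le\sigma_j/\rho\le2+3\delta_j\quad(\text{all }j).$$
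In particular, $|e_j|/\sqrt\rho=o(1)(1+\delta_j)$ on the event of Lemma 5.1.

Fix a small $\eta>0$. Let $\mathcal A$ be the set of paths $y$ that satisfy $|y(\tau)|\le A_2+|\tau|/6$ for $|\tau|\le1/\rho$ and oscillate by at most $\eta$ on each of $[-\epsilon,\epsilon]$ and $[\tau_b-\epsilon,\tau_b+\epsilon]$. Choose the constants $A_2$ large and $\epsilon<e^{-L_0}/4$ small, so that $P(Y_1+Y_2\notin\mathcal A)\le\eta^3$ for all large $n$.

Let $\chi(\tau)=(1-|\tau|/\epsilon)_+$ and $M=2A_2+5$. Define
$$\varphi(\tau)=M\chi(\tau)+M'\chi(\tau-\tau_b),$$
extended with period $1/\rho$. Choose $M'\in[M-1,M+1]$ so that
$$\max_{|\tau_i|\le\epsilon}\{\varphi(\tau_i)-\delta_i\}=\max_{|\tau_j-\tau_b|\le\epsilon}\{\varphi(\tau_j)-\delta_j\}.$$
This is possible because the left side lies in $[M-1,M]$, while the right side is continuous in $M'$ and lies in $[M'-1,M']$.

Put $\tilde Y_1=Y_1-(\varphi-M)$ and $\tilde Y=\tilde Y_1+Y_2$. Suppose that $\tilde Y\in\mathcal A$ and that (5.3) holds. Then
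$$R_j/\sqrt\rho-\delta_a+M=\tilde Y(\tau_j)+\varphi(\tau_j)-\delta_j+o(1)(1+\delta_j)\le\varphi(\tau_j)+A_2+1-\delta_j/3 .$$
At $j=a$ and $j=b$, the left side is at least $M-A_2-3$. Hence a maximizer on either side of $m$ has $\varphi(\tau_j)>0$ and bounded $\delta_j$, and so bounded $\tau_j$. As $1/\rho\to\infty$, the left maximizer has $|\tau_i|\le\epsilon$ and the right one has $|\tau_j-\tau_b|\le\epsilon$. By the choice of $M'$,
$$\Big|\rho^{-1/2}\Big(\max_{j\ge m}R_j-\max_{i<m}R_i\Big)-\tilde Y_1(\tau_b)-Y_2(\tau_b)\Big|\le3\eta .$$

Let $\mathcal Y$ be the set of paths $y$ with $|y(\tau_b)|\le\eta$ and $P(y+Y_2\notin\mathcal A)\le\eta$. Each $Y_i(\tau_b)$ is centered normal with variance tending to one. By Markov's inequality, $P(Y_1\in\mathcal Y)\ge\eta/2-\eta^2>0$ for small $\eta$. The Cameron–Martin norm of $\varphi-M$ is $(\int_0^{1/\rho}\varphi'^2)^{1/2}$, which is bounded. So (5.8) gives $\liminf P(\tilde Y_1\in\mathcal Y)>0$.

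On the event $\{\tilde Y_1\in\mathcal Y\}$, apart from a set of vanishing probability, (5.1) yields
$$\min(Z_-,1-Z_+)\ge\Phi(-4\eta)-\eta-o(1).$$
This exceeds $\gamma/2$ if $\eta$ is small, and (5.2) completes the proof. $\square$

**Proof of Theorem 3.3.** We use subadditivity, as in [19]. By (5.7), the stationary array $-\log Q_{[s,t]}(U)$ is subadditive. Applying (5.8) to constant shifts of $V$ gives $Q_1\ge c\exp(-C\sup_{[0,1]}U^2)$, so $-\log Q_1$ is integrable. The process $U$ is ergodic and $Q_T$ decreases in $T$. Kingman's subadditive ergodic theorem [12] therefore gives a finite constant $\kappa$ with
$$-T^{-1}\log Q_T\to\kappa\qquad\text{almost surely and in mean.}\tag{5.9}$$
Since $(U-V)/\sqrt2$ is an OU process, the arcsine law gives
$$EQ_T=P(U>0\text{ on }[0,T])=\pi^{-1}\arcsin(e^{-T/2}).\tag{5.10}$$
Hence $\kappa\ge1/2$ by Jensen's inequality. By (5.6), (5.8) and (5.9), both $-L^{-1}\log Z_-$ and $-L^{-1}\log Z_+$ converge to $\kappa$ in probability. The theorem follows from (5.2). $\square$

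**Proof of (3.1).** Replace $G$ by the empirical distribution function. The proofs of Lemmas 5.1 and 5.2 then apply with $\alpha_j=0$, $B_2=0$ and $V=0$. The claim follows from (5.8) and (5.10). $\square$

## 6. Extension to Monte Carlo intervals

In practice, posterior quantiles are replaced by order statistics of simulated values. Take $\nu$ independent posterior draws of $g^*(x_0)$, and let $I_n^{\nu,k}$ be the closed interval from the $k$th smallest to the $k$th largest. For independent OU processes $U,V^1,\dots,V^k$, define
$$\lambda_k=-\lim_{T\to\infty}\frac1T\log P\Big(\max_{i\le k}V^i<U\text{ on }[0,T]\Big)=-\lim_{T\to\infty}\frac1T\log EQ_T^k .$$
This is the exponent in the polynomial tail of the time that $k$ Brownian pursuers need to capture a Brownian prey [4, 16]. It is known that $\lambda_1=1/2$ and $\lambda_2=3/4$.

**Theorem 6.1 (Coverage with finitely many draws).** *Assume (C1)–(C3) and $L\to\infty$. For fixed integers $k\ge1$ and $\nu\ge2k$, the probability over data and draws that $g_0(x_0)\in I_n^{\nu,k}$ is $e^{-(\lambda_k+o(1))L}$.*

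**Proof.** By symmetry, assume that $k_+\ge k_-$. For each fixed $k$, (5.6) and (5.8) give $E_0Z_\pm^k=e^{-(\lambda_k+o(1))L}$.

Coverage requires at least $k$ draws to be at most $v$, so its probability is at most $\binom\nu kE_0Z_+^k$. Conversely, coverage occurs if the first $k$ draws are below $v$ and the next $k$ are above it. This has probability
$$E_0\{Z_-^k(1-Z_+)^k\}\ge2^{-k}\{E_0Z_-^k-P_0(Z_+>1/2)\}\ge2^{-k}\{E_0Z_-^k-2^{k'}E_0Z_+^{k'}\}$$
for every $k'$. By Lemma 5.3(a), we can fix $k'$ with $\lambda_{k'}>\lambda_k$, and the last term is then negligible. $\square$

Thus more accurate simulation makes the coverage asymptotically worse. In Example 4.1, the $95\%$ interval given by the range of $39$ draws has coverage $\varepsilon_n^{1/2+o(1)}$. The one based on $79$ draws, with $k=2$, has coverage $\varepsilon_n^{3/4+o(1)}$. With exact quantiles, the coverage is smaller than every power of $\varepsilon_n$.

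## Appendix

**Proof of Lemma 5.1.** We use two approximations of Komlós, Major and Tusnády [13, 14]. The uniform empirical distribution function $\mathbb F_n$ can be coupled with a Brownian bridge $B_1^\circ$, and the partial sums $\Gamma(i)$ of standard exponential variables with a Brownian motion $W$, so that each of
$$\sup_u|n(\mathbb F_n(u)-u)-\sqrt nB_1^\circ(u)|,\qquad\max_{i\le2n}|\Gamma(i)-i-W(i)|$$
exceeds $C(\log n+x)$ with probability at most $Ce^{-x}$. Take the two couplings independent. Generate the data from the uniform sample by the quantile transform, and extend $\Gamma$ to a standard gamma process.

Put $N=n+\sum_j\alpha_j\le2n$ and $\tilde u_j=\{n\mathbb F_n(u_j)+\alpha_1+\dots+\alpha_j\}/N$. Then
$$G(j/J)=\Gamma(N\tilde u_j)/\Gamma(N)$$
defines a posterior draw. Let $B_2^\circ(u)=\{W(Nu)-uW(N)\}/\sqrt N$ for $0\le u\le1$, and set
$$B_1(r)=B_1^\circ(u_p+r)-B_1^\circ(u_p),\qquad B_2(r)=B_2^\circ(\tilde u_p+r)-B_2^\circ(\tilde u_p).$$
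A periodic Brownian bridge has stationary increments, so the distributional claims hold.

Let $\Lambda=(\log n)^3$. All the remaining bounds hold uniformly, outside an event of probability $O(e^{-\Lambda})$. A union bound over a grid of mesh $1/n$ gives, for each of the bridges,
$$|B(r)-B(r')|\le C\sqrt{\Lambda(|r-r'|+1/n)}.\tag{A.1}$$
Since $\Gamma$ is monotone, $\Gamma(t)=t+W(t)+O(\Lambda)$ for all real $t\le N$. Also $\Gamma(N)=N+O(\sqrt{N\Lambda})$. Therefore
$$\mathbb F_n(u)=u+\frac{B_1^\circ(u)}{\sqrt n}+O\Big(\frac\Lambda n\Big),\qquad\frac{\Gamma(Nu)}{\Gamma(N)}=u+\frac{B_2^\circ(u)}{\sqrt N}+O\Big(\frac\Lambda n\Big).\tag{A.2}$$

The case $j=p$ is trivial. For $j\ne p$, we have $n\sigma_j\ge n^{c_0}$, and hence $\hat r_j=\mathbb F_n(u_j)-\mathbb F_n(u_p)$ satisfies $|\hat r_j|\le2\sigma_j$. Put $\tilde r_j=\tilde u_j-\tilde u_p$ and $\beta=\bar\alpha J/(n\min(1,v))\le\bar\alpha n^{-c_0}$. Then
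$$|\tilde r_j-\hat r_j|\le\bar\alpha(|j-p|+J|\hat r_j|)/n\le3\beta\sigma_j,$$
so that
$$\tilde r_j-r_j=n^{-1/2}B_1(r_j)+O(\Lambda/n+\beta\sigma_j)=O(\sqrt\Lambda\,n^{-c_0/2}\sigma_j).$$
By (A.1) and $1-\sqrt{n/N}\le\beta$,
$$\sqrt{n/N}\,B_2(\tilde r_j)=B_2(r_j)+O(\Lambda n^{-c_0/4}\sqrt{\sigma_j}).$$
Finally, $d_j-d_p=\sqrt n(t_j-r_j)$, so (A.2) gives
$$R_j+d_j-d_p=\sqrt n(\tilde r_j-r_j)+\sqrt{n/N}\,B_2(\tilde r_j)+O(\Lambda/\sqrt n).$$
Thus $e_j=O(\Lambda n^{-c_0/4}\sqrt{\sigma_j}+\beta\sqrt n\,\sigma_j)$. Since $\beta\sqrt{n\rho}\to0$ by (C3), this proves (5.3). $\square$

**Proof of Lemma 5.2.** We work on the event of Lemma 5.1, which is allowed because $L\le\log n$. For $0<r<1$, define
$$s(r)=\log\frac r{1-r}-\log\frac{r_m}{1-r_m},\qquad U_{s(r)}=\frac{-B_1(r)}{\sqrt{r(1-r)}},\qquad V_{s(r)}=\frac{B_2(r)}{\sqrt{r(1-r)}}.$$
These are independent OU processes. Write $s_j=s(r_j)$.

For $m\le j\le b$, (5.4) and (C2) show that $r_j\le1-c_0/2$ and $e^{s_j}\asymp t_j/\rho_0\asymp e^Lt_j/\rho$. In particular, $s_m=0$ and $s_b=L+O(1)$. By (5.3) and (5.4), for a suitable constant $A$,
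$$\Big|\frac{R_j}{\sqrt{r_j(1-r_j)}}-(V_{s_j}-U_{s_j})\Big|\le A\big(e^{-s_j/2}+e^{-|s_j-L|/2}\big)+Cn^{-c_0/5}\qquad(m\le j\le b).\tag{A.3}$$
The last term is $o(1/L)$. We also use the representation $Y(r)=\sqrt2(1-r)W(r/(1-r))$ for $0\le r<1$, with $W$ a Brownian motion.

(a) Suppose that $V<U-f$ on $[0,L+\ell]$. Then $R_j<0$ for $m\le j\le b$, by (A.3).

For $j>b$, we have $\sigma_j\ge\rho$, and so $d_a+|e_j|=o(\sigma_j/\sqrt\rho)$. By (5.5),
$$R_j\le Y(r_j)-r_j/(4\sqrt\rho).$$
This is negative if $r_j=1$ or $s_j\le L+\ell$. In the remaining case, $R_j\ge0$ forces $W(\tau)\ge\tau/(4\sqrt{2\rho})$ for some $\tau\ge r_me^{L+\ell}\ge c\rho L^{10}$. By time inversion, that event has probability $O(e^{-cL^{10}})$. Outside it, $\max_{j\ge m}R_j<0=R_a$, and (5.1) gives $g^*(x_0)<v$.

(b) For $x,\mu>0$, the probability that $\sqrt2W(\tau)>x+\mu\tau$ for some $\tau\ge0$ is $e^{-\mu x}$. Hence, outside an event of probability $2e^{-L^3/4}$,
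$$Y(r)\le L^3\sqrt{\rho_0}+|r|/(4\sqrt{\rho_0})\qquad(|r|\le1).$$
Also $|e_i|\le\sqrt{\rho_0}+\sigma_i/(4\sqrt{\rho_0})$, so
$$R_i\le(L^3+2)\sqrt{\rho_0}+\sigma_i/(2\sqrt{\rho_0})-d_i .$$
Using (5.5) for $i<a$, and $\sigma_i\le2\rho_0$ for $a\le i<m$, we obtain $\max_{i<m}R_i\le2L^3\sqrt{\rho_0}$.

Suppose that $g^*(x_0)\le v$. By (5.1) and (A.3), whenever $s_j\in[\ell-1,L-\ell+1]$,
$$V_{s_j}-U_{s_j}\le CL^3e^{-\ell/2}+o(1/L)=o(1/L).$$
It remains to fill the gaps between the $s_j$. If $m\le j<b$ and $s_{j+1}\ge\ell$, then $j+1-a\ge t_{j+1}/\rho_0\ge cL^{10}$. By (5.4), this gives $s_{j+1}-s_j\le CL^{-10}$. The probability that $V-U$ oscillates by more than $1/(2L)$ on some subinterval of $[0,L]$ of that length is $O(L^{11}e^{-cL^8})$. Outside this event, $V<U+1/L$ on $[\ell,L-\ell]$. $\square$

**Proof of Lemma 5.3.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^{k+1}$, with coordinates $(y,y_1,\dots,y_k)$. Let $O=\{y>\max_iy_i\}$, so that $\mu(O)=1/(k+1)=1-\Phi(h)$.

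The process $(U,V^1,\dots,V^k)$, killed on leaving $O$, has semigroup $e^{-TH}$. Here $H$ is the self-adjoint operator on $\mathbb L_2(O,\mu)$ with Dirichlet boundary conditions and quadratic form $\mathcal E(F)=\frac12\int|\nabla F|^2d\mu$. It has discrete spectrum and a positive ground state. Hence its lowest eigenvalue is $\lambda_k$, and
$$EQ_T^k=\langle1,e^{-TH}1\rangle\le e^{-\lambda_kT}.\tag{A.4}$$

We record three elementary facts. First, for Lipschitz $\psi$ with compact support, integration by parts gives
$$\tfrac12\int\{(\psi/\sqrt\phi)'\}^2\phi\,dy=\int\Big\{\tfrac12\psi'^2+\Big(\frac{y^2}8-\frac14\Big)\psi^2\Big\}dy.\tag{A.5}$$
Second, the Dirichlet operator $-\frac12\partial_z^2+hz/4$ on $(0,\infty)$ has ground state $\mathrm{Ai}((h/2)^{1/3}z-\omega)$ and lowest eigenvalue $E_h=\omega(h^2/32)^{1/3}$. Third, Mills' ratio gives $k\phi(h)\sim h$. Thus $h^2=2\log k-\log\log k+O(1)$, and
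$$h^2/8+E_h=\Psi(k)+O(1).\tag{A.6}$$

(a) Ehrhard's Faber–Krahn inequality [8] states that, among open sets of a given Gaussian measure, half-spaces minimize the lowest Dirichlet eigenvalue of $\mathcal E$. So $\lambda_k$ is at least the eigenvalue of $\{y>h\}$. By (A.5) and $y^2\ge h^2+2h(y-h)$, the latter is at least $h^2/8+E_h-1/4$. The claim follows from (A.4) and (A.6).

(b) Write $z=y-h$, and define
$$\psi(y)=c_h\,\mathrm{Ai}((h/2)^{1/3}z-\omega)\min\{1,2(1-z)\}\quad\text{for }0\le z\le1,$$
with $\psi=0$ elsewhere. Here $c_h\asymp h^{1/6}$ is chosen so that $\int\psi^2=1$. The functions $\mathrm{Ai}$ and $\mathrm{Ai}'$ are bounded on $[-\omega,\infty)$ and decay faster than exponentially. Therefore
$$|\psi'|\le C\sqrt h,\qquad0\le\psi\le C\sqrt h\,z_+,\qquad\int\Big(\tfrac12\psi'^2+\frac{y^2}8\psi^2\Big)\le\frac{h^2}8+E_h+C .$$

Consider the trial function
$$F=\frac{\psi(y)}{\sqrt{\phi(y)}}\,\Omega,\qquad\Omega=\prod_{i=1}^k\min\{1,h(y-y_i)_+\}.$$
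It is bounded, Lipschitz and zero outside $O$, so it lies in the form domain. For large $k$, it satisfies $\|F\|_\infty^2\le e^{h^2}$.

Let $\mathcal N=\#\{i:y_i>y-1/h\}$. Almost everywhere,
$$1-\Omega^2\le\mathcal N,\qquad|\partial_y\Omega|\le h\mathcal N,\qquad\sum_i(\partial_{y_i}\Omega)^2\le h^2\mathcal N .$$
Given $y\ge h$, the variable $\mathcal N$ is binomial with mean $k\{1-\Phi(y-1/h)\}\le Ce^{-hz}$. Its second moment is therefore also at most $Ce^{-hz}$. It follows that
$$\|F\|_2^2\ge1-Ch\int_0^\infty z^2e^{-hz}dz\ge1-C/h^2 .$$
Apply (A.5) to $\psi\Omega$ in the variable $y$, expand the square, and add the derivatives in the $y_i$. This gives
$$\mathcal E(F)\le\int\Big(\tfrac12\psi'^2+\frac{y^2}8\psi^2\Big)+C\int\big(h|\psi\psi'|+h^2\psi^2\big)e^{-hz}dy .$$
The last integral is at most $C\int_0^\infty(h^2z+h^3z^2)e^{-hz}dz=O(1)$. By (A.6), $\mathcal E(F)/\|F\|_2^2\le\Psi(k)+C$.

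Since $F$ is nonnegative and vanishes unless $y\in[h,h+1]$, Jensen's inequality for the spectral measure of $F$ yields, for $T\ge h^2$,
$$E\big[Q_T^k\,\mathbb 1\{h\le U_0\le h+1\}\big]\ge\frac{\langle F,e^{-TH}F\rangle}{\|F\|_\infty^2}\ge\frac{\|F\|_2^2}{\|F\|_\infty^2}\,e^{-T\mathcal E(F)/\|F\|_2^2}\ge e^{-T\{\Psi(k)+C\}}.$$

Finally, let $q=e^{-C_1T/k}$. The bound proved in (a), applied to $k/2$, gives
$$E\big[Q_T^k\,\mathbb 1\{Q_T<q\}\big]\le q^{k/2}EQ_T^{k/2}\le e^{-C_1T/2-T\{\Psi(k)-C\}},$$
where $C$ does not depend on $C_1$. Subtract this from the previous bound, use $Q_T\le1$, and take $C_1$ large. This proves (b). $\square$
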